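# Tracking without Reading the Labels in Online Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for structured prediction output the minimiser of a weighted sum of past losses. In stationary problems the weights are computed from the contexts alone. We ask whether they must also depend on the labels when the data drift. We consider deterministic sequences of variation $V$ and measure regret against the best output of every round.

We construct weights that never read a label and have regret $O(\sqrt d\,V\log T)$ for kernels of rank $d$, whatever the dimension of the loss embedding. Under the capacity condition with exponent $\beta$, the optimal regret per unit of variation for such weights is $T^{\beta/(1+\beta)}$. For unrestricted learners it is $T^{\max(0,\,1-1/(2\beta))}$, and this rate is attained without knowing the embedding. Both rates are tight up to logarithmic factors.

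## 1 Introduction

In online structured prediction, a learner is shown a context $x_t\in\mathcal X$, chooses an output $\hat z_t\in\mathcal Z$, and then sees a label $y_t\in\mathcal Y$. Boudart, Rudi and Gaillard (2024) compare its loss with that of the best output of every round:

$$R_T=\sum_{t=1}^T\Big(\Delta(\hat z_t,y_t)-\min_{z\in\mathcal Z}\Delta(z,y_t)\Big).$$

The outputs may be rankings, graphs or points of a manifold, so they cannot be averaged. If the loss is an inner product of hidden features, that is, if it has an *Implicit Loss Embedding* (Ciliberto et al., 2020), one combines the past losses instead and predicts

$$\hat z_t\in\arg\min_{z\in\mathcal Z}\sum_{u<t}\alpha^t_u\,\Delta(z,y_u).\tag{1}$$

An algorithm is then a rule for choosing the real weights $\alpha^t$.

Boudart et al. give two such rules. The weights of *OSKAAR* depend only on the contexts, and we call such weights **label-blind**. They serve every loss and every label sequence, and they keep the embedding implicit. For drifting data, *SALAMI* aggregates restarted copies of *OSKAAR* and scores them by squared distances between label features. Its weights therefore use both the labels and their embedding.

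Does tracking require reading the labels? If so, does it require the embedding? We answer both questions for deterministic sequences. As in their work, drift is measured by the variation $V$ of a sequence of kernel functions that fits the label features.

Several lines of work are close to ours. Square-loss tracking bounds (Herbster and Warmuth, 2001; Jacobsen and Cutkosky, 2024; Rokhlin and Karapetyants, 2026) transfer to $R_T$ through a comparison inequality that costs a factor $\sqrt T$. This route gives $O(V\sqrt T)$ for the normalised least-mean-squares rule, which is label-blind, but it cannot give a smaller power of $T$. Sakaue et al. (2025) bound the loss by a comparator's surrogate loss plus its path length, for finite label sets with an explicit representation. Their first term is small when the comparator has a margin, which we do not assume.

One can also chase the affine sets of functions that fit each round (Argue et al., 2020; Sellke, 2020). This nonlinear method gives $O(V\min\{D,\sqrt{D\log T}\})$, where $D$ is the rank of the kernel *times* the dimension of the embedding. For scalar labels and finite rank it is better than our bounds by logarithmic factors. In our setting both dimensions may be infinite.

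Finally, linear estimators are known to be suboptimal for noisy signals of bounded variation, even without contexts (Donoho and Johnstone, 1998; Baby and Wang, 2019). The gap found here has another cause, since it occurs without noise and comes from the kernel.

**Contributions.** We introduce a label-blind algorithm, *BLINI*, which does not know $V$ and has regret $O(\sqrt d\,V\log T)$ for kernels of rank $d$ (Theorem 1). Under the capacity condition, we prove that no label-blind rule improves on its rate (Theorem 2).

We then determine the optimal regret of unrestricted learners for every bounded kernel, up to logarithmic factors (Theorems 3 and 4). It is attained by *MINT*, a convex program that uses the same information as *SALAMI*, and by *LOAF*, which uses only loss values. The table gives the dependence on $T$ for constant $V$, without logarithmic factors. Its last two columns are tight in the worst case over each class of kernels.

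| Kernel | Bound of *SALAMI* | Label-blind weights | Any learner |
|---|---|---|---|
| Gaussian | $T^{3/4}$ | $1$ | $1$ |
| Capacity $0<\beta\le 1/2$ | $T^{(2\beta+3)/(2\beta+4)}$ | $T^{\beta/(1+\beta)}$ | $1$ |
| Capacity $1/2<\beta<1$ | $T^{(2\beta+3)/(2\beta+4)}$ | $T^{\beta/(1+\beta)}$ | $T^{1-1/(2\beta)}$ |

Reading the labels can thus save a power of $T$. Knowing the embedding saves at most logarithmic factors in the minimax regret.

**Paper outline.** Section 2 fixes the setting. Section 3 presents *BLINI*, Section 4 the lower bounds, and Section 5 the two algorithms that read the labels. The proofs are in the appendix.

## 2 Problem Setting and Background

The horizon $T\ge3$ is known, and $J=\lfloor\log_2T\rfloor+1$. Other logarithms are natural, and $c,C$ denote positive absolute constants. We assume that the minima over $\mathcal Z$ are attained and that ties are broken by a fixed rule depending only on the set of minimisers.

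**Definition 1** (Implicit Loss Embedding, Ciliberto et al., 2020). *An embedding of $\Delta$ consists of a separable Hilbert space $\mathcal H$ and maps $\psi:\mathcal Z\to\mathcal H$, $\varphi:\mathcal Y\to\mathcal H$ such that $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$, $\|\varphi(y)\|\le1$ and $c_\Delta:=\sup_z\|\psi(z)\|<\infty$.*

**Variation of a sequence.** Let $k$ be a kernel with $0<k(x,x)\le1$, separable RKHS $\mathcal F$ and feature map $\phi$. Write $\phi_t=\phi(x_t)$ and $\varphi_t=\varphi(y_t)$. We identify $\mathcal G=\mathcal H\otimes\mathcal F$ with the Hilbert–Schmidt operators from $\mathcal F$ to $\mathcal H$.

A *path* is a sequence of increments $\delta\in\mathcal G^T$, with positions $g_t=\sum_{s\le t}\delta_s$. It *fits* round $t$ if $g_t\phi_t=\varphi_t$. Throughout, $\delta^\star$ is any path that fits all rounds, and

$$V=\sum_{s=1}^T\|\delta^\star_s\|_{\mathcal G}.$$

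This is the quantity $V_{\mathcal G}$ of Boudart et al. for deterministic data. Every sequence has a fitting path, so the upper bounds make no assumption on the data. Random label noise is charged to $V$, and we claim no improvement for noisy labels.

**Errors of a weight vector.** We encode the weights of round $t$ by $b=(-\alpha^t,1)$, an element of $\mathcal B_t=\{b\in\mathbb R^t:b_t=1\}$. Define

$$r_s(b)=\sum_{u=s}^tb_u\phi_u,\qquad |b|_\Delta=\sup_{z}\Big|\sum_{u\le t}b_u\Delta(z,y_u)\Big|.$$

Exchanging sums shows that every path satisfies

$$\sum_{u\le t}b_u\,g_u\phi_u=\sum_{s\le t}\delta_s\,r_s(b).\tag{2}$$

The objective in (1) is uniformly within $|b^t|_\Delta$ of $\Delta(\cdot,y_t)$. Hence

$$R_T\le2\sum_{t}|b^t|_\Delta\le2c_\Delta\sum_t\Big\|\sum_{u\le t}b^t_u\varphi_u\Big\|.\tag{3}$$

The comparison inequality of Boudart et al. follows from (3) by Cauchy–Schwarz, which is the source of the factor $\sqrt T$. We work with (3) directly.

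**Size of the kernel.** Let $K_n$ be the Gram matrix of $n$ contexts. The *capacity condition* with exponent $\beta\in(0,1]$ asks that $\operatorname{Tr}(K_n(K_n+\lambda I)^{-1})\le Q(n/\lambda)^\beta$ for all $n$, all contexts and all $\lambda>0$. We also set

$$\tau_n=\sup_{x_1,\dots,x_n}(\det K_n)^{1/(2n)},\qquad W_T=\max_{n\le T}\sqrt n\,\tau_n,\qquad \omega^2=\min\{\operatorname{Tr}G:\ G\succeq\phi_t\otimes\phi_t\ \ \forall t\le T\}.$$

The first two quantities depend only on the kernel, and $\omega$ depends on the observed contexts. For a kernel of rank $d$, $\omega\le\sqrt d$.

**Lemma 1** (Size of the Kernel).

1. *For each $n$, some subspace $E$ of dimension at most $n$ satisfies $\operatorname{dist}(\phi(x),E)\le\tau_n$ for all $x$.*
2. *We have $\omega\le\sum_{j=0}^{J-1}2^{j/2}\tau_{2^j}\le JW_T$.*
3. *Under the capacity condition, $\tau_n\le\big(Q/(\beta\log2)\big)^{1/(2\beta)}\,n^{1/2-1/(2\beta)}$.*

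**The Kalman recursion.** Given positive semidefinite trace-class operators $\Sigma_1,\dots,\Sigma_T$ on $\mathcal F$, put $P_0=0$ and

$$\bar P_t=P_{t-1}+\Sigma_t,\qquad\sigma_t^2=\langle\phi_t,\bar P_t\phi_t\rangle,\qquad q_t=\bar P_t\phi_t/\sigma_t,\qquad P_t=\bar P_t-q_t\otimes q_t,\tag{4}$$

with $q_t=0$ if $\sigma_t=0$. Let $\theta_t$ be a Gaussian random walk with step covariances $\Sigma_t$, and let $Y_t=\langle\theta_t,\phi_t\rangle$. Then $P_t=\operatorname{Cov}(\theta_t\mid Y_1,\dots,Y_t)$ and $\sigma_t^2=\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1})$. Since Gaussian conditioning is linear least squares,

$$\sigma_t^2=\min_{b\in\mathcal B_t}\sum_{s\le t}\langle r_s(b),\Sigma_sr_s(b)\rangle,\qquad\langle q_t,\phi_t\rangle=\sigma_t,\qquad P_t\phi_t=0.\tag{5}$$

For the same reason, each $\langle f,P_tf\rangle$ is a minimum of monotone linear functions of $(\Sigma_s)$. Thus $P_t$ and $\bar P_t$ are monotone, concave and positively homogeneous in $(\Sigma_s)$ for the semidefinite order. Recursions of this type were used for adversarial square-loss tracking by Moroshko et al. (2015).

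## 3 A Label-Blind Algorithm for Non-Stationary Data

### 3.1 Introducing the Algorithm: *BLINI*

By (2), the error of a label-blind rule is linear in the path. The weights must therefore handle a jump at every time and in every direction at once.

We describe the possible jumps by a *scenario*. This is a sequence $X=(X_s)_{s\le T}$ of positive semidefinite operators on $\mathcal F$ whose traces $\mu_s=\operatorname{Tr}X_s$ sum to at most one. The cost of $b\in\mathcal B_t$ in this scenario is

$$\ell_t(b,X)=\sum_{s\le t}\sqrt{\mu_s\,\langle r_s(b),X_sr_s(b)\rangle}.$$

It is convex in $b$ and concave in $X$.

Fix $n\le T$, $\tau\in[1/T,1]$, and a subspace $E$ of dimension at most $n$ with $\operatorname{dist}(\phi(x),E)\le\tau$ for all $x$. Let $\Pi$ be the orthogonal projector on $E$, and set

$$S=\sqrt2\,(\Pi+\tau\Pi^\perp),\qquad\epsilon_0=\tau/\sqrt n,\qquad\mathcal E=\{2^j\epsilon_0:j\ge0\}\cap(0,1],\qquad\Lambda=36J\sqrt n.$$

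For $w\in[1,\infty)^t$, let $P_t(X,w)$ be given by (4) with features $S^{-1}\phi_s$ and covariances $\Sigma_s=SX_sS/w_s$. Define the potentials

$$\Psi^\epsilon_t(X)=\inf_{w\in[1,\infty)^t}\Big\{\log\det\big(I+\epsilon^{-2}P_t(X,w)\big)+n\sum_{s\le t}\mu_s(w_s-1)\Big\},\qquad\Phi_t=6\sum_{\epsilon\in\mathcal E}\epsilon\,\Psi_t^\epsilon,$$

with $\Psi_0^\epsilon=0$. In infinite dimension, $\det$ is the Fredholm determinant.

The determinant measures the uncertainty that remains at resolution $\epsilon$. The vector $w$ turns a sum of norms into a sum of squares, as in the change of density of Lewis (1978). The potential is concave in $X$, so weights that are good for each scenario separately yield weights that are good for all of them. This use of duality follows oblivious routing (Räcke, 2008) and the relaxations of Rakhlin et al. (2012).

> **Algorithm 1: *BLINI* (BLInd Non-stationary Interpolation)**
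>
> At each round $t$, receive $x_t$ and form
> $$U_t(b,X)=\sum_{u<t}\ell_u(b^u,X)+\ell_t(b,X)+\Phi_t(X)-\Lambda\sum_{s\le t}\mu_s.$$
> Choose $b^t\in\mathcal B_t$ such that $\sup_XU_t(b^t,X)\le3t\epsilon_0$, and predict by (1).

### 3.2 Regret Bound of *BLINI*

**Theorem 1** (Regret Bound of *BLINI*). *The vectors $b^t$ of Algorithm 1 exist. For every loss, every embedding of it and every data sequence,*

$$R_T\le c_\Delta V\Big(72J\sqrt n+\frac{6T\tau}{\sqrt n}\Big).$$

**Corollary 1.** *With parameters that depend only on the kernel and on $T$, BLINI satisfies*

$$R_T=\begin{cases}O(c_\Delta V\sqrt d\,\log T)&\text{for a kernel of rank }d\le T,\\ O(c_\Delta V\log^{1+d/2}T)&\text{for a Gaussian kernel on a bounded subset of }\mathbb R^d,\\ O(c_\Delta V\,T^{\beta/(1+\beta)}\log T)&\text{under the capacity condition.}\end{cases}$$

In the first case, take $n=d$ and $\tau=1/T$. In the second, truncating the Taylor expansion of the kernel at degree $O(\log T)$ gives $\tau=1/T$ with $n=O(\log^dT)$, as in Jézéquel et al. (2019). In the third, take $n=\lceil T^{2\beta/(1+\beta)}\rceil$ and $\tau=\max(\tau_n,1/T)$, and apply Lemma 1.

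**Large variations.** The bound of *SALAMI* under the capacity condition is $\tilde O\big(T(V/T)^{1/(2\beta+4)}\big)$. It is tuned to $V$ and treats the norms of the fitting functions as constants. Under the same conventions, with $1\le V\le T$, restart *BLINI* on $\lceil V\rceil$ blocks of nearly equal length. The restarts add $O(V)$ to the variation, so the regret is $\tilde O\big(T(V/T)^{1/(1+\beta)}\big)$. On deterministic sequences, the exponent of $V/T$ thus improves over this whole range.

**Computation time.** Each round is a convex feasibility problem in $t-1$ variables. Evaluating its constraint requires a concave maximisation over operators. We do not claim that this is practical.

## 4 Lower Bounds

Both lower bounds use cost-sensitive binary classification: $\mathcal Z=\{-1,1\}$, $\mathcal Y=[-1,1]$ and $\Delta(z,y)=-zy$. Here $\mathcal H=\mathbb R$, $\varphi(y)=y$ and $c_\Delta=1$. A prediction of the wrong sign has regret $2|y_t|$.

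For $\beta\in(0,1)$, consider the power-law kernel on $\{-1,1\}^{\mathbb N}$:

$$k_\beta(x,x')=\frac1Z\Big(1+\sum_{j\ge1}j^{-1/\beta}x(j)\,x'(j)\Big),\qquad Z=1+\sum_{j\ge1}j^{-1/\beta}.$$

Below, $c_\beta>0$ depends only on $\beta$.

**Lemma 2** (Power-Law Kernel). *The kernel $k_\beta$ satisfies the capacity condition with exponent $\beta$, and $W_T\ge c_\beta T^{\max(0,\,1-1/(2\beta))}$.*

**Theorem 2** (Label-Blind Weights). *Let $k=k_\beta$ and $0<V\le1$, and let $T$ be large enough in terms of $\beta$. For every label-blind rule, possibly randomised, some sequence of variation at most $V$ has*

$$\mathbb E[R_T]\ge c_\beta\,V\,\frac{T^{\beta/(1+\beta)}}{\log^{3/2}T}.$$

*This holds even if the rule knows all the contexts in advance and the fitting function changes at most twice.*

The proof rests on a conflict between accuracy and stability. Reproducing $n$ coordinates of a new context from earlier contexts takes weights of total size about $\sqrt n$, and such weights amplify a single outlier. Smaller weights leave an error of order $n^{-1/(2\beta)}$ in every round. A learner that reads the labels can discard the outlier, so the bound does not apply to it.

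**Theorem 3** (Arbitrary Learners). *For every kernel, every $0<V\le1$ and every learner, possibly randomised, some sequence fitted by one fixed function of norm at most $V$ has $\mathbb E[R_T]\ge c\,W_TV$.*

The linear kernel on the unit ball of $\mathbb R^d$ has $W_T=\sqrt d$ for $d\le T$. For that kernel, *BLINI* is therefore optimal among all learners up to a factor $O(\log T)$.

## 5 Tracking with Access to the Labels

### 5.1 Regret Bound

**Theorem 4** (Regret Bounds of *MINT* and *LOAF*). *On every data sequence, each of the two deterministic algorithms below satisfies*

$$R_T\le C\,c_\Delta\,\omega\,V\log^2T.$$

*Neither knows $V$, $c_\Delta$ or $\omega$. MINT uses the inner products of past label features. LOAF uses only the past loss functions $\Delta(\cdot,y_u)$, so its bound holds for all embeddings at once.*

Together with Lemma 1 and Theorem 3, this gives the minimax regret.

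**Corollary 2.** *For every kernel and $0<V\le1$, the minimax regret over losses with $c_\Delta\le1$ and sequences of variation at most $V$ lies between $c\,W_TV$ and $C\,W_TV\log^3T$. Under the capacity condition it is $\tilde O\big(VT^{\max(0,\,1-1/(2\beta))}\big)$, and this rate is tight for $k_\beta$.*

Theorem 3 uses no drift. For a learner that reads the labels, tracking a path of length $V$ is thus only logarithmically harder than learning one function of norm $V$.

### 5.2 Algorithm Design

Both analyses start from the case where the sizes of the increments are roughly known. Call $v\in[0,\infty)^T$ a *clock*. Let $b^t(v)$ attain the minimum in

$$\sigma_t^2(v)=\min_{b\in\mathcal B_t}\sum_{s\le t}v_s\|r_s(b)\|^2,$$

and write $\|\delta\|_v^2=\sum_s\|\delta_s\|^2/v_s$, with $0/0=0$.

**Lemma 3** (Known Clock). *We have $\sum_t\sigma_t^2(v)\le\omega^2\|v\|_1$. If $\|\delta^\star\|_v<\infty$, then also*

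$$\sum_t\Big\|\sum_{u\le t}b^t_u(v)\varphi_u\Big\|\le\omega\sqrt{\|v\|_1}\,\|\delta^\star\|_v.$$

The clock $(1,0,\dots,0)$ gives kernel interpolation, which is label-blind and has regret at most $2c_\Delta\omega V$ when there is no drift. The gap between Theorems 2 and 4 is therefore due to non-stationarity.

**Using the embedding.** *MINT* extrapolates from a path of nearly minimal variation. It replaces the exponent $1$ by one close to $1$, as in the $p$-norm algorithms (Gentile, 2003).

> **Algorithm 2: *MINT* (Minimum-variation INTerpolation)**
>
> Let $p=1+1/\log T$ and $F(\delta)=\frac1p\sum_s\|\delta_s\|^p$. Let $\delta^t$ minimise $F$ among the paths that fit rounds $1,\dots,t$, with $\delta^0=0$.
>
> At round $t$, write $\hat\varphi_t=\sum_{s<t}\delta_s^{t-1}\phi_t$ as $\sum_{u<t}\alpha^t_u\varphi_u$, and predict by (1).

The minimiser exists and is unique because $F$ is continuous, coercive and strictly convex. It has $\delta^t_s=0$ for $s>t$. Projecting the increments on $\operatorname{span}\{\varphi_u\otimes\phi_{u'}:u,u'\le t\}$ preserves the constraints and does not increase $F$. Hence the weights exist, and they are obtained from a finite-dimensional convex program in the two Gram matrices.

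**Using only the losses.** *LOAF* runs the weighted majority vote of Littlestone and Warmuth (1994) over clocks at each scale $\epsilon\in\{2^j:j\in\mathbb Z\}$. It then selects a scale by the method of Lepskii (1991). For $b,b'\in\mathcal B_t$, the distance $|b-b'|_\Delta$ involves only past losses, so it is available before predicting. Let $A_t=\max_{u\le t}\sup_z|\Delta(z,y_u)|$, with $A_0=0$.

> **Algorithm 3: *LOAF* (Loss-Only Aggregation of Filters)**
>
> *Experts.* There is one expert for each scale $\epsilon$ and each $\nu\in\{0,1,2,\dots\}^T$. It *errs* when its vector $b$ has $|b|_\Delta>\epsilon$. Its mass starts at $(2T)^{-\|\nu\|_1}$ and is halved at each error.
>
> Let $u_1<\dots<u_i$ be its past errors, $u_0=0$ and $u_{i+1}=t$. The expert proposes $b^{i+1}(v)$, computed on the subsequence $u_1,\dots,u_{i+1}$ with the clock $v_l=1+\sum_{u_{l-1}<s\le u_l}\nu_s$. Other rounds get weight zero.
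>
> *Vote.* At scale $\epsilon$, let $b^\epsilon$ be a proposal such that the proposals within distance $2\epsilon$ of it carry more than half of the mass. If there is none, let $b^\epsilon=(0,\dots,0,1)$.
>
> *Selection.* If $A_{t-1}=0$, use $(0,\dots,0,1)$. Otherwise use $b^{\hat\epsilon}$, where $\hat\epsilon$ is the smallest scale at least $A_{t-1}/T$ such that $|b^{\hat\epsilon}-b^\epsilon|_\Delta\le6\epsilon$ for all scales $\epsilon\ge\hat\epsilon$.

*LOAF* is not computationally efficient. We leave open whether its guarantee can be reached in polynomial time from loss values alone, and which of our logarithmic factors are necessary.

## References

- C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. *SODA*, 2020.
- D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.
- P. Boudart, A. Rudi and P. Gaillard. Structured prediction in online learning. arXiv preprint, 2024.
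- C. Ciliberto, L. Rosasco and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. *JMLR*, 2020.
- S. De Marchi, R. Schaback and H. Wendland. Near-optimal data-independent point locations for radial basis function interpolation. *Adv. Comput. Math.*, 2005.
- D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 2003.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. *ICML*, 2024.
- R. Jézéquel, P. Gaillard and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. *NeurIPS*, 2019.
- O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.
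- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 1994.
- E. Moroshko, N. Vaits and K. Crammer. Second-order non-stationary online learning for regression. *JMLR*, 2015.
- H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
- D. Rokhlin and G. Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021, 2026.
- S. Sakaue, H. Bao and Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086, 2025.
- M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

# APPENDIX

## A Proofs of Lemmas 1, 2 and 3

A Gram determinant is the product of the squared distances from each vector to the span of its predecessors. The *greedy order* of a finite family of features repeatedly picks the one farthest from the span of those already picked (De Marchi et al., 2005). We denote the successive distances by $d_1\ge d_2\ge\cdots$, and the Gram–Schmidt unit vectors by $e_i$, defined while $d_i>0$. In particular, $d_n\le\tau_n$.

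**Proof of Lemma 1.** For the first claim, keep adding features at distance more than $\tau_n$ from the current span. The process stops before $n$ features are chosen, since otherwise $\det K_n>\tau_n^{2n}$.

For the second, order $\phi_1,\dots,\phi_T$ greedily and let $\Pi_j$ project on $\operatorname{span}\{e_i:2^j\le i<2^{j+1}\}$. Then $\|\Pi_j\phi_t\|\le d_{2^j}$ for every $t$. With $B=\sum_{j<J}2^{j/2}d_{2^j}$, Cauchy–Schwarz gives

$$\langle f,\phi_t\rangle^2\le\Big(\sum_{j<J}d_{2^j}\|\Pi_jf\|\Big)^2\le\langle f,Gf\rangle,\qquad G=B\sum_{j<J}2^{-j/2}d_{2^j}\Pi_j.$$

Since $\operatorname{Tr}G\le B^2$, we get $\omega\le B$.

For the third, let $\lambda=(\det K_n)^{1/n}$, which we may assume positive. Minkowski's determinant inequality gives $\det(I+K_n/\lambda)\ge2^n$. Therefore

$$n\log2\le\log\det(I+K_n/\lambda)=\int_\lambda^\infty\operatorname{Tr}\big(K_n(K_n+uI)^{-1}\big)\frac{du}{u}\le\frac Q\beta\Big(\frac n\lambda\Big)^\beta.$$

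Solving for $\lambda$ proves the claim. ∎

**Proof of Lemma 2.** In the coordinate basis, $\sum_{t\le n}\phi_t\otimes\phi_t$ has diagonal entries $n/Z$ and $nj^{-1/\beta}/Z$. Put $u=n/\lambda$. Jensen's inequality for the concave function $x\mapsto x/(x+\lambda)$ gives

$$\operatorname{Tr}\big(K_n(K_n+\lambda I)^{-1}\big)\le\min(1,u)+\sum_{j\ge1}\min(1,uj^{-1/\beta})\le\Big(1+\frac1{1-\beta}\Big)u^\beta.$$

Next, let $n$ be the largest power of two not exceeding $T$. Take $n$ contexts whose first $n$ coordinates form a Hadamard matrix. Then $K_n\succeq Z^{-1}n^{1-1/\beta}I$, so $W_T\ge Z^{-1/2}n^{1-1/(2\beta)}$. Also $W_T\ge\tau_1=1$. ∎

**Proof of Lemma 3.** Run (4) with $\Sigma_s$ equal to $v_s$ times the projector on the span of the observed features. By (5), $\sigma_t=\sigma_t(v)$. Moreover,

$$\sum_tq_t\otimes q_t=\sum_s\Sigma_s-P_T\preceq\|v\|_1I.$$

If $G$ attains $\omega^2$, then $\sum_t\sigma_t^2=\sum_t\langle q_t,\phi_t\rangle^2\le\sum_t\langle q_t,Gq_t\rangle\le\omega^2\|v\|_1$.

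Now let $\rho_t\in\mathcal F^T$ have components $\sqrt{v_s}\,r_s(b^t(v))$ for $s\le t$ and zero afterwards. These are the Gram–Schmidt residuals of the vectors $(\sqrt{v_s}\,\phi_t\mathbf 1_{s\le t})_s$. They are therefore orthogonal, with norms $\sigma_t$.

By (2), the error at round $t$ is $D\rho_t$, where $D:\mathcal F^T\to\mathcal H$ has blocks $\delta^\star_s/\sqrt{v_s}$. The Hilbert–Schmidt norm of $D$ is $\|\delta^\star\|_v$. Bessel's inequality gives $\sum_{t:\sigma_t>0}\|D\rho_t\|^2/\sigma_t^2\le\|\delta^\star\|_v^2$, and Cauchy–Schwarz completes the proof. ∎

## B Proof of Theorem 1: Regret Bound of *BLINI*

The rescaled features $\tilde\phi_t=S^{-1}\phi_t$ have norm at most one. Fix a scenario $X$ and put $h_t=\inf_{b\in\mathcal B_t}\ell_t(b,X)$. The choice $b=(0,\dots,0,1)$ shows that $h_t\le1$. For $\epsilon\in\mathcal E$, define $\bar\Psi_t^\epsilon$ like $\Psi^\epsilon_t$, with $\bar P_t$ in place of $P_t$.

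**Step 1: The cost of a new increment.** We have $\operatorname{Tr}\Sigma_t\le2\mu_t/w_t$ and

$$\log\det(I+\epsilon^{-2}\bar P_t)\le\log\det(I+\epsilon^{-2}P_{t-1})+\epsilon^{-2}\operatorname{Tr}\Sigma_t.$$

Extending any $w\in[1,\infty)^{t-1}$ by $w_t=1+1/(\epsilon\sqrt n)$ gives

$$\bar\Psi^\epsilon_t\le\Psi^\epsilon_{t-1}+3\sqrt n\,\mu_t/\epsilon.\tag{6}$$

**Step 2: Restricting the infimum.** Let $m(w)=\sum_{s\le t}\mu_s(w_s-1)$. We show that the infimum defining $\bar\Psi_t^\epsilon$ may be restricted to $m(w)\le3$.

Put $M=\epsilon^{-2}\bar P_t(X,w)$. Since $w\ge1$, we have $\bar P_t\preceq\sum_sSX_sS$. The operator $M(I+M)^{-1}$ is dominated by both $I$ and $M$. Splitting its trace between $E$ and $E^\perp$ gives

$$\operatorname{Tr}\big(M(I+M)^{-1}\big)\le n+\operatorname{Tr}(\Pi^\perp M\Pi^\perp)\le n+2\tau^2/\epsilon^2\le3n.$$

Suppose that $m(w)=3a$ with $a>1$, and let $w'=1+(w-1)/a$. Then $m(w')=3$ and $w'\ge w/a$, so $\bar P_t(X,w')\preceq a\bar P_t(X,w)$. By concavity, the determinant term increases by at most

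$$\log\det(I+aM)-\log\det(I+M)\le(a-1)\operatorname{Tr}\big(M(I+M)^{-1}\big)\le3n(a-1).$$

The penalty decreases by exactly $3n(a-1)$. Hence $w'$ is at least as good as $w$.

**Step 3: The gain from an observation.** If $m(w)\le3$, then $\sum_{s\le t}\mu_sw_s\le4$. By (5), $\sigma_t^2=\min_b\sum_s\langle r_s(b),X_sr_s(b)\rangle/w_s$. Cauchy–Schwarz then gives $h_t\le2\sigma_t$.

Using $\langle q_t,\tilde\phi_t\rangle=\sigma_t$ and $P_t\tilde\phi_t=0$, we obtain

$$\frac{\det(I+\epsilon^{-2}\bar P_t)}{\det(I+\epsilon^{-2}P_t)}=1+\langle q_t,(\epsilon^2I+P_t)^{-1}q_t\rangle\ge1+\frac{\langle q_t,\tilde\phi_t\rangle^2}{\langle\tilde\phi_t,(\epsilon^2I+P_t)\tilde\phi_t\rangle}\ge1+\frac{h_t^2}{4\epsilon^2}.$$

Taking the infimum over such $w$, and using Step 2 and (6), yields

$$\Psi_t^\epsilon+\log\Big(1+\frac{h_t^2}{4\epsilon^2}\Big)\le\Psi^\epsilon_{t-1}+\frac{3\sqrt n\,\mu_t}{\epsilon}.\tag{7}$$

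**Step 4: Summing over resolutions.** Since $\epsilon_0\ge T^{-3/2}$, we have $|\mathcal E|\le2J$. If $h_t\ge2\epsilon_0$, some $\epsilon\in\mathcal E$ lies in $(h_t/4,h_t/2]$. For this value, $6\epsilon\log(1+h_t^2/(4\epsilon^2))\ge\frac32h_t\log2\ge h_t$. Multiplying (7) by $6\epsilon$ and summing gives, in all cases,

$$h_t+\Phi_t(X)\le\Phi_{t-1}(X)+\Lambda\mu_t+2\epsilon_0.\tag{8}$$

**Step 5: One weight vector for all scenarios.** For fixed $w$, the operator $P_t(X,w)$ is concave in $X$, and $\log\det(I+\cdot)$ is concave and monotone. The penalty is linear in $X$. Thus $\Psi_t^\epsilon$ is an infimum of concave functions, and $U_t(b,\cdot)$ is concave.

We prove that $b^t$ exists by induction, starting from $U_0=0$. By (8) and the induction hypothesis,

$$\inf_{b\in\mathcal B_t}U_t(b,X)\le(3t-1)\epsilon_0\quad\text{for every }X.\tag{9}$$

Suppose that the closed convex sets $\{b:U_t(b,X)\le3t\epsilon_0\}$ have empty intersection. One of them is compact. Indeed, take $X_1,\dots,X_t$ equal to a positive multiple of the projector on $\operatorname{span}(\phi_1,\dots,\phi_t)$. Then $\ell_t$ is a positive multiple of $\sum_s\|r_s(b)\|$, and $b_u\phi_u=r_u(b)-r_{u+1}(b)$ with $\phi_u\ne0$.

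Finitely many scenarios $X^1,\dots,X^m$ therefore already give an empty intersection. The set

$$\{\zeta\in\mathbb R^m:\ \text{some }b\in\mathcal B_t\text{ has }\zeta_i\ge U_t(b,X^i)\text{ for all }i\}$$

is convex and upward closed, and it misses $3t\epsilon_0\mathbf 1$. Separation gives a probability vector $\lambda$ with $\sum_i\lambda_iU_t(b,X^i)\ge3t\epsilon_0$ for every $b$. By concavity, the scenario $\sum_i\lambda_iX^i$ contradicts (9).

**Step 6: Conclusion.** Since $\Phi_T\ge0$, every scenario satisfies $\sum_t\ell_t(b^t,X)\le\Lambda+3T\epsilon_0$. The case $V=0$ is trivial. Otherwise choose

$$X_s=\frac{(\delta_s^\star)^\top\delta^\star_s}{V\|\delta_s^\star\|},$$

with $X_s=0$ when $\delta_s^\star=0$. Then $\mu_s=\|\delta_s^\star\|/V$ and $V\ell_t(b^t,X)=\sum_{s\le t}\|\delta^\star_sr_s(b^t)\|$. Equations (2) and (3) give $R_T\le2c_\Delta V(\Lambda+3T\epsilon_0)$. ∎

## C Proofs of Theorems 2 and 3: Lower Bounds

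### C.1 Label-Blind Weights

The prediction (1) is the sign of $\sum_{u<t}\alpha^t_uy_u$. By symmetry, assume that ties give $+1$. Multiplying all labels by a positive number leaves the predictions unchanged. We therefore build sequences of variation at most $33\sqrt Z$ and rescale them at the end.

In the RKHS of $k_\beta$, the constant function $a$ has norm at most $\sqrt Z|a|$. The function $x\mapsto\sum_{j\le n}\theta_jx(j)$ has norm at most $\sqrt Z\,n^{1/(2\beta)}\|\theta\|$.

**Step 1: The contexts.** Let $n=\lceil T^{2\beta/(1+\beta)}\rceil$ and $\gamma=2\sqrt{(\log T)/n}$. We take $T$ large enough that $\gamma\le1/8$. Write $\xi_t=n^{-1/2}(x_t(1),\dots,x_t(n))$, a unit vector.

For independent uniform signs, Hoeffding's inequality gives $\mathbb P(|\langle\xi_t,\xi_u\rangle|>\gamma)\le2T^{-2}$ when $t\ne u$. By a union bound, we can fix contexts with $|\langle\xi_t,\xi_u\rangle|\le\gamma$ for all $t\ne u$.

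Condition on the randomness of the rule, so that all weights are fixed. Round $t$ has *type 0* if $\sum_u\alpha_u^t\le0$. Otherwise normalise its weights to sum to one, which does not change the prediction, and put $b=(-\alpha^t,1)$. The round has *type 1* if $\|\sum_ub_u\xi_u\|\ge1/2$, and *type 2* otherwise. We give one label distribution for each type, none of which depends on the weights.

**Step 2: A constant sequence.** If $y_t=-1$ for all $t$, the variation is at most $\sqrt Z$. Every round of type 0 has regret $2$.

**Step 3: A fixed weak signal.** Let $\rho=n^{-1/(2\beta)}$, $\theta\sim\mathcal N(0,I_n)$ and $y_t=\rho(\langle\theta,\xi_t\rangle-1)$. If $\|\theta\|^2>1000n$, an event of probability at most $0.001$, replace all labels by zero. The variation is at most $33\sqrt Z$.

At a round of type 1, put $Y=\langle\theta,\xi_t\rangle$ and $\hat Y=\langle\theta,\sum_{u<t}\alpha_u^t\xi_u\rangle$. Unless the labels were replaced, the prediction is the sign of $\hat Y-1$. Write $\hat Y-Y=a_1Y+a_2N$, where $N$ is standard normal and independent of $Y$, $a_2\ge0$ and $a_1^2+a_2^2\ge1/4$.

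- If $a_1\le0$, the event $\{1.1\le Y\le1.2,\ N\le-1\}$ forces $\hat Y\le0.7$.
- If $a_1>0$, the event $\{0.8\le Y\le0.9,\ N\ge1\}$ forces $\hat Y\ge1.2$.

Each event has probability at least $0.003$. On it, the sign is wrong and $|y_t|\ge0.1\rho$. After removing the replacement event, the expected regret of the round is at least $0.0004\rho$.

**Step 4: A single outlier.** Draw independently and uniformly a time $U\le T$, a sign $\varsigma$, and a level $a\in\{2^{-1},\dots,2^{-J}\}$. Let $y_t=a+\varsigma\mathbf 1_{t=U}$. Constant functions fit this sequence with at most two changes and variation at most $3\sqrt Z$.

At a round of type 2, let $M=\max_u|b_u|\ge1$. The inner product of $\sum_ub_u\xi_u$ with a vector $\xi_u$ whose index attains this maximum gives $M-\gamma\|b\|_1\le1/2$. Therefore

$$\sum_{u\le t}\min(|b_u|,1)\ge\frac{\|b\|_1}M\ge\frac1{2\gamma}.$$

Consider $u<t$ with $|\alpha^t_u|\ge1/T$. With probability $1/(2TJ)$, we have $U=u$, the sign $\varsigma$ is opposite to that of $\alpha^t_u$, and $a$ is the largest level strictly below $|\alpha_u^t|$. The weighted sum of labels is then $a-|\alpha^t_u|<0$, and the regret is $2a\ge\min(|\alpha_u^t|,1)$.

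The index $t$ and the weights smaller than $1/T$ contribute at most $2$ to the displayed sum. The expected regret of the round is thus at least

$$\frac1{2TJ}\Big(\frac1{2\gamma}-2\Big)\ge\frac1{8\gamma TJ}=\frac{\sqrt n}{16TJ\sqrt{\log T}}.$$

**Step 5: Conclusion.** Choose one of the three distributions uniformly. Whatever its type, each round has expected regret at least $c_\beta T^{-1/(1+\beta)}\log^{-3/2}T$.

Multiply the labels by $V/(33\sqrt Z)$. The variation is now at most $V\le1$, which also puts the labels in $[-1,1]$. Summing over rounds and averaging over the randomness of the rule shows that some fixed sequence satisfies the claim. ∎

### C.2 Arbitrary Learners

**Step 1: A block of comparable distances.** Choose $n\le T$ contexts with $\sqrt n(\det K_n)^{1/(2n)}\ge W_T/2$, and order them greedily. Let $N$ maximise $\sqrt i\,d_i$, and call the maximum $\rho$. Then

$$\det K_n\le\rho^{2n}/n!\le(e\rho^2/n)^n,$$

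so $\rho\ge W_T/(2\sqrt e)$. On $I=\{i:N/2\le i\le N\}$, we have $d_N\le d_i\le\sqrt2\,d_N$.

**Step 2: A random function.** Present the first $N$ contexts in greedy order, followed by arbitrary contexts. Let

$$g=a\sum_{i\in I}\theta_ie_i,\qquad a=V/\sqrt{200N},$$

with independent standard normal $\theta_i$. By Markov's inequality, $\mathbb P(\|g\|>V)\le0.005$. The labels are the values $g(x_t)$ clipped to $[-1,1]$. Clipping has no effect when $\|g\|\le V$.

For $t\in I$, we have $g(x_t)=m_t+ad_t\theta_t$, where $m_t$ is a centred Gaussian with

$$\operatorname{Var}(m_t)\le a^2(d_{\min I}^2-d_t^2)\le a^2d_t^2.$$

The pair $(m_t,\hat z_t)$ is independent of $\theta_t$. Hence the event $\{|m_t|\le ad_t,\ \hat z_t\theta_t\le-2\}$ has probability at least $0.68\times0.0227>0.015$. Its intersection with $\{\|g\|\le V\}$ has probability at least $0.01$, and there the regret of the round is at least $2ad_N$. Since $|I|\ge N/2$,

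$$\mathbb E\big[R_T\mathbf 1_{\|g\|\le V}\big]\ge0.01\,Na\,d_N=\frac{0.01}{\sqrt{200}}\,\rho V.$$

Some fixed $g$ with $\|g\|\le V$ therefore satisfies the claim. ∎

## D Proof of Theorem 4: Tracking with Access to the Labels

### D.1 Regret Bound of *MINT*

The feature errors scale linearly with the label features, so we bound them assuming $V=1$. Put $L=\log T$, $M_s=\max_t\|\delta_s^t\|$ and $v_s=M_s^{2-p}$. This clock is used only in the analysis.

**Step 1: Revisions of the path.** Away from zero, the Hessian of $\|x\|^p/p$ is at least $(p-1)\|x\|^{p-2}I$. This continuously differentiable function is thus $(p-1)/v_s$-strongly convex on the ball of radius $M_s$. Coordinates with $M_s=0$ play no role.

For $t<t'$, the path $\delta^{t'}$ is feasible for the problem solved by $\delta^t$. First-order optimality gives

$$\|\delta^{t'}-\delta^t\|_v^2\le2L\big(F(\delta^{t'})-F(\delta^t)\big).$$

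The values $F(\delta^t)$ increase from $0$ to at most $F(\delta^\star)\le1$. For any family of disjoint intervals $(t,t']$, it follows that

$$\sum_{(t,t']}\|\delta^{t'}-\delta^t\|_v^2\le2L.\tag{10}$$

**Step 2: The length of the clock.** We use the dyadic argument of Rademacher and Menshov. Each interval $(0,t]$ is a disjoint union of at most $J$ dyadic intervals. Hence

$$M_s^2\le J\sum_{(t,t']}\|\delta_s^{t'}-\delta_s^t\|^2,$$

where the sum runs over all dyadic intervals contained in $(0,T]$. Divide by $v_s$, sum over $s$, and apply (10) to each of the $J$ dyadic levels. This gives $\sum_sM_s^p\le2J^2L$.

If $M_s\ge1/T$, then $v_s\le e^2M_s^p$. Otherwise $v_s\le e/T$. Therefore $\|v\|_1\le e+2e^2J^2L\le18J^2L$.

**Step 3: The prediction errors.** The path $\delta^t-\delta^{t-1}$ produces the value zero at the rounds before $t$, and the value $\varphi_t-\hat\varphi_t$ at round $t$. Apply (2) to this path with $b=b^t(v)$. Cauchy–Schwarz gives

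$$\|\varphi_t-\hat\varphi_t\|\le\sigma_t(v)\,\|\delta^t-\delta^{t-1}\|_v.$$

By Lemma 3 and (10), these errors sum to at most $\omega\sqrt{18J^2L}\sqrt{2L}=6\omega JL$. Restoring $V$ and using (3), we get $R_T\le12c_\Delta\omega VJ\log T$. ∎

### D.2 Regret Bound of *LOAF*

We may assume $A_T>0$, since otherwise $R_T=0$. As $\|\phi_t\|\le\omega$, we have $A_T\le c_\Delta\omega V$.

**Step 1: One expert rarely errs.** Fix a scale $\epsilon$. Let $\eta=\epsilon/(2c_\Delta\omega)$ and $V_t=\sum_{s\le t}\|\delta_s^\star\|$. Consider the expert with

$$\nu_s=\lfloor V_s/\eta\rfloor-\lfloor V_{s-1}/\eta\rfloor,$$

so that $\|\nu\|_1\le V/\eta$.

Suppose that it errs at rounds $u_1<\dots<u_m$. Its clock on this subsequence has $\|v\|_1\le m+\|\nu\|_1$. The fitting path moves by at most $V_{u_l}-V_{u_{l-1}}\le\eta v_l$ between $u_{l-1}$ and $u_l$. Passing to a subsequence does not increase $\omega$, so Lemma 3 gives

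$$m\epsilon\le c_\Delta\omega\eta\|v\|_1\le\frac\epsilon2\big(m+\|\nu\|_1\big).$$

Thus $m\le\|\nu\|_1\le2c_\Delta\omega V/\epsilon$.

**Step 2: The vote.** Say that scale $\epsilon$ *fails* in a round if $|b^\epsilon|_\Delta>3\epsilon$, and let $N_\epsilon$ count its failures.

Suppose that the experts that do not err in a round carry more than half of the mass. Each of their proposals is then an admissible choice of $b^\epsilon$, and every admissible choice is within $2\epsilon$ of one of them. So the scale does not fail. Each failure therefore multiplies the total mass by at most $3/4$.

The initial mass is $(1-1/(2T))^{-T}\le2$, and the expert of Step 1 keeps mass at least $(4T)^{-\|\nu\|_1}$. Hence $N_\epsilon\log(4/3)\le\log2+\|\nu\|_1\log(4T)$, which gives

$$\epsilon N_\epsilon\le3\epsilon+7c_\Delta\omega V\log(4T).\tag{11}$$

**Step 3: The selection.** At scales $\epsilon\ge A_{t-1}$, no expert has erred before round $t$, so $b^\epsilon=(0,\dots,0,1)$. It follows that $\hat\epsilon$ is well defined when $A_{t-1}>0$, and that scales $\epsilon\ge A_T$ never fail.

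Let $\epsilon_t$ be the smallest scale at least $A_T/T$ such that no scale $\epsilon\ge\epsilon_t$ fails at round $t$. By the triangle inequality, $\epsilon_t$ passes the selection test. Thus $\hat\epsilon\le\epsilon_t$, and

$$|b^t|_\Delta\le|b^{\hat\epsilon}-b^{\epsilon_t}|_\Delta+|b^{\epsilon_t}|_\Delta\le9\epsilon_t.$$

If $A_{t-1}=0$, then $b^t=b^{\epsilon_t}$ and the same bound holds.

By minimality, either $\epsilon_t<2A_T/T$, or the scale $\epsilon_t/2$ lies in $[A_T/T,A_T)$ and fails at round $t$. This interval contains at most $J$ scales. Combining (3) and (11),

$$R_T\le18\sum_t\epsilon_t\le36A_T+36\sum_{A_T/T\le\epsilon<A_T}\epsilon N_\epsilon\le C\,c_\Delta\omega V\log^2T.\qquad∎$$
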